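# A Constant-Factor Approximation of Geometric Matching Cost over Data Streams in Polylogarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized one-pass algorithm that estimates, within a constant factor, the cost of a minimum weight perfect (non-bipartite) matching of a point set in $\{1\dots\Delta\}^d$, under insertions and deletions. The dimension $d$ is fixed. Space, update time and query time are polylogarithmic in $\Delta$; the exponent and the approximation factor depend on $d$. The best previously published factor for this amount of space is $O(\log\Delta)$ (Indyk, STOC 2004). The result extends to the shortest forest in which the labels of the points, taken from a vector space over a prime field, sum to zero on every tree.

## 1. INTRODUCTION

A dynamic geometric stream describes a set $P\subset\{1\dots\Delta\}^d$ by a sequence of insertions and deletions. Indyk [14] showed that polylogarithmic memory suffices to estimate the costs of several optimization problems over $P$, up to factors of $O(\log\Delta)$ or $O(\log^2\Delta)$. His estimators add up one statistic for each of $\log\Delta$ nested random grids. For Minimum Weight Matching (MWM), the statistic is the number of cells that hold an odd number of points. A grid of side $r$ cuts a short edge $e$ with probability about $|e|/r$ and then charges $r$ for it. Thus each grid may pay for the whole matching again.

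The logarithmic loss was later removed for the minimum spanning tree and for planar facility location. To our knowledge, no improvement has been published for MWM, even in the plane. In this paper we remove the loss in every fixed dimension.

We treat a more general problem, *Zero-Sum Forest*. Each grid point $p$ has a label $w(p)\in\mathbb F_q^k$, where $q$ is prime. Labels are initially zero, and an update adds a value to one coordinate of one label. Let $P$ be the set of points with non-zero labels. We are promised that the labels sum to zero at query time. The goal is to estimate OPT, the minimum length of a forest on $P$ in which the labels of every tree sum to zero.

For $q=2$ and $k=1$, OPT equals the cost of MWM. Indeed, a perfect matching is a feasible forest, and the vertices of an even tree can be paired up by edge-disjoint paths. Labels $\pm1$, with $q$ large, give forests whose trees balance red and blue points. Giving the $j$-th unit vector of $\mathbb F_2^k$ to both terminals of the $j$-th pair gives Steiner forest up to a factor of 2, provided that no pair has just one terminal present.

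**Our results.** For every fixed $d$ we give a linear sketch with the following guarantees (Theorem 4). They hold with probability $2/3$, for any stream fixed in advance and any $l_p$ norm.

| Problem | Approximation | Space and time |
|---|---|---|
| MWM [14] | $O(\log\Delta)$ | $\log^{O(1)}\Delta$ |
| MWM, this paper | $O(1)$ | $\log^{O(1)}\Delta$ |
| Zero-Sum Forest, this paper | $O(1)$ | $\log^{O(1)}(\Delta qk)$ |

The constants depend on $d$ and are large. We estimate only the cost. We make no claim about bi-chromatic matching or about $(1+\epsilon)$-approximation.

**Our techniques.** We describe the case of matching. Call a cell *active* if a random region near it is odd with *constant* probability. This ignores the unlikely cuts that cause the logarithmic loss. By the Lovász Local Lemma, the active cells still support a solution. Two difficulties remain.

The first is that many short edges can together make a large cell active, and the same edges might do so at every scale. To have this effect, the edges must have a large projection, or *shadow*. We prove that all cells whose shadows are large in almost every direction of a cone lie along a network of length $O(\mathrm{OPT})$ (Section 3). Every other cell has some directions in which we can look past the short edges. We show how to choose suitable directions without knowing the matching (Section 4).

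The second is that active cells of different sizes can lie along the same curve, which should be paid for once. We estimate the length of the network by counting, on each hyperplane, only the locally smallest pairs of active cells that it separates. A second term accounts for isolated cells (Section 5).

All these tests are nested to a constant depth, so they can be evaluated by sampling and sparse recovery (Section 6).

**Previous work.** In dynamic streams of fixed dimension, $(1+\epsilon)$-approximations are known for the minimum spanning tree [11], $k$-median [12] and planar facility location [5]. For planar bi-chromatic matching, [1] gives an $O(1/\epsilon)$-approximation in space about $\Delta^\epsilon$. For planar Steiner forest with $k$ color classes, [4] gives a constant factor in space $\mathrm{poly}(k\log\Delta)$. The $\Omega(k)$ lower bound of [4] allows classes of size one, which our promise excludes.

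Section 3 borrows from geometric measure theory. It uses the "two cones" argument and the "alternative" of Besicovitch [2]; see [3] for quantitative versions. Its plan follows Orponen's theorem on regular sets with plenty of big projections [18]: non-flatness produces heavy tubes, and heavy tubes force shadows to overlap. See [6, 7] for related theorems and [8] for stopping-time arguments. We need a version with no regularity assumption, in which shadows are large only on an arbitrary family of cubes, and we prove it in full. The term for isolated cells in Section 5 is a form of moat packing [13].

## 2. PRELIMINARIES

We assume that $d\ge2$ and that $\Delta\geq 2$ is a power of two. Constants may depend on $d$, so the choice of norm is immaterial. We measure distances $\|x-y\|$ in $l_\infty$ and lengths of curves in $l_2$. For $S\subset\mathbb R$, $|S|$ is its Lebesgue measure. "W.h.p." means with probability at least $0.999$. We write $w(W)$ for the sum of the labels in a region $W$, and $\Gamma$ for a fixed optimal forest, drawn with straight edges.

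**Cells.** All cubes are axis-parallel. A cube $Q$ has side $r(Q)$ and center $c(Q)$, and $AQ$ is the closed concentric cube of side $Ar(Q)$. For a family $\mathcal F$ of cubes, $r(\mathcal F)$ is the sum of their sides.

The *cells* are the half-open dyadic subcubes of $[0,2\Delta)^d$ of side at least $1/8$. They form $L=O(\log\Delta)$ levels. Those of side $1/8$ are *bottom* cells. If the levels of two cells differ by at most one, their *gap* is the distance between their centers divided by the smaller side. Otherwise the gap is infinite.

We use the following standard results.

FACT 1.

(a) [17] *Every finite set in $\mathbb R^d$ has a Euclidean 2-spanner whose length is $O(1)$ times that of its minimum spanning tree.*

(b) [9] *Suppose that each of finitely many events has probability at most $1/(4D)$ and is mutually independent of all but at most $D$ others. Then with positive probability none occurs.*

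(c) [19] *Let $\mathcal Mg(t)$ be the supremum of the averages of $|g|$ over intervals containing $t$. Then $\mathcal M$ is bounded on $L^s(\mathbb R)$ for $s>1$, and $|\{\mathcal Mg\ge H\}|=O(\|g\|_1/H)$.*

(d) [15] *There are $O(1)$ dyadic systems such that every cube lies in a cube of one of them that is at most $O(1)$ times larger.*

**Networks.** A *network* is a finite union of closed segments. It *$A$-serves* a cube $Q$ if one of its connected components has length at least $r(Q)/A$ and contains a point of $2AQ$. We fix one such point and call it the *anchor* of $Q$. A finite family of cubes *costs $O(T)$* if some network of length $O(T)$ $O(1)$-serves all its members.

Every family $\mathcal F$ costs $O(r(\mathcal F))$. A union of $O(1)$ families of cost $O(T)$ costs $O(T)$. A network that serves $Q$ also serves, with a larger constant, all cubes of side $\Theta(r(Q))$ at distance $O(r(Q))$ from $Q$. Finally, a component of length $\ell$ serves $O(\ell/r)$ cells of side $r$. Hence a family of cells of cost $O(T)$ has total side $O(T)$ on each level.

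CLAIM 1. *Place a total mass $T$ on finitely many points. Suppose that for every $Q\in\mathcal F$ there is a connected network $Z_Q$ of length $O(r(Q))$, at distance $O(r(Q))$ from $Q$, that contains mass $\Omega(r(Q))$. Then $\mathcal F$ costs $O(T)$.*

**Proof:** Attach to each $Z_Q$ a segment of length $r(Q)$. Scan the cubes by decreasing side, and take $Z_Q$ if it is disjoint from the networks taken so far. The networks taken are disjoint, so their total length is $O(T)$. Every $Z_Q$ meets a taken network of length at least $r(Q)$. □

CLAIM 2. *Let $Z$ $O(1)$-serve a family $\mathcal F$ of cells, and let $K$ be a constant. There is a network of length $O(\mathrm{len}\,Z)$ in which the anchors of any two cells of $\mathcal F$ with gap at most $K$ are joined by a path at most twice as long as the segment between them.*

**Proof:** Form a graph on the components of $Z$, with an edge for each such pair of anchors. The distance between the two anchors is $O(1)$ times the length of either component. Add to $Z$ the segments of a rooted spanning forest of this graph, charging each segment to its child component. Then apply Fact 1(a) to the anchors in each resulting component. □

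**Directions and markings.** Let $\beta=1/(10d)$. For $a=1\dots d$, the *class* $\Theta_a$ is the set of vectors $\theta$ with $\theta_a=1$ and $|\theta_b|\le\beta$ for $b\ne a$. It carries the uniform probability measure. Put $\pi_\theta(x)=\langle\theta,x\rangle$, so that $|\pi_\theta(Q)|\le1.1\,r(Q)$.

A *frame* is a tuple $u=(u^1,\dots,u^d)$ with $u^a\in\Theta_a$. The norm $\|x\|_u=\max_a|\pi_{u^a}(x)|$ lies between $0.9\|x\|$ and $1.1\|x\|$.

We consider only hyperplanes of the form $\lambda=\{\pi_\theta=t\}$, with the measure $d\theta\,dt$ summed over the classes. A *marking* $X$ assigns a finite set $X_\lambda\subset\lambda$ to each hyperplane; all our markings are measurable. The size of $X$, and the *shadow* of a set $R$, are
$$\mathrm{size}(X)=\int\#X_\lambda\,d\lambda,\qquad S_\theta(R)=\{t: X_{\{\pi_\theta=t\}}\cap R\ne\emptyset\}\subset\pi_\theta(R).$$
Two examples will be used repeatedly.

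- The marking *of a network* $Z$ is $X_\lambda=Z\cap\lambda$, or $\emptyset$ if this set is infinite. Its size is $O(\mathrm{len}\,Z)$, and $|S_\theta(R)|=|\pi_\theta(Z\cap R)|$.
- The *opaque* marking of a family $\mathcal F$ of cubes marks one point of $\lambda\cap Q$ for every $Q\in\mathcal F$ that meets $\lambda$. Its size is $O(r(\mathcal F))$, and $S_\theta(Q)=\pi_\theta(Q)$ for $Q\in\mathcal F$.

## 3. SHADOWS

Fix a marking $X$. A cell $Q$ is *$(A,\delta,\epsilon)$-dark* if, for some class $\Theta_a$,
$$\Pr_{\theta\in\Theta_a}\big[\,|S_\theta(AQ)|\ge\delta\, r(Q)\,\big]\ge1-\epsilon .$$
In this section we show that the dark cells cost $O(\mathrm{size}(X))$ when $\epsilon$ is small enough. Constants here may also depend on $A$ and $\delta$.

**Stopping cubes.** Let $\mathcal S$ be a finite family of cubes from one dyadic system, and let $\mathcal K\subset\mathcal S$. The *pieces* of $Q\in\mathcal S$ are the maximal members of $\mathcal K$ contained in $Q$. In particular, a member of $\mathcal K$ is its own only piece.

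For $\lambda=\{\pi_\theta=t\}$, let $\nu$ be the number of pieces of $Q$ that meet $X_\lambda$. Let $f$ be the number of points of $X_\lambda\cap Q$ outside the pieces. The *excess* of $Q$ is $e_\theta(Q)=\int(f+\max(\nu-1,0))\,dt$. Thus
$$\int(\nu+f)\,dt=\Big|\bigcup_{\text{pieces }p}S_\theta(p)\Big|+e_\theta(Q).\tag{1}$$
The left side is at least $|S_\theta(Q)|$, and also at least $\sum_p|S_\theta(p)|$.

CLAIM 3. *For every $\gamma>0$ one can choose $\mathcal K$ so that $r(\mathcal K)\le2\,\mathrm{size}(X)/\gamma$, and $\sum_a\mathbb E_{\theta\in\Theta_a}e_\theta(Q)\le\gamma\, r(Q)$ for all $Q\in\mathcal S$.*

**Proof:** Scan $\mathcal S$ by increasing side. Add $Q$ to $\mathcal K$ if it violates the inequality; its excess then becomes zero.

Fix $\lambda$, and consider the values $\nu,f$ of each cube just before it was added. A point of $X_\lambda$ is counted in $f$ for at most one added cube. The added cubes that meet $X_\lambda$ form a forest with at most $\#X_\lambda$ leaves, and $\nu$ is the number of children in this forest. So the terms $f+\max(\nu-1,0)$ sum to at most $2\,\#X_\lambda$. Integrating over $\lambda$ gives the bound. □

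**Reduction to non-flat cubes.** By Fact 1(d), we may replace each dark $Q$ by a dyadic cube of comparable size that contains $AQ$. We treat each dyadic system and each class separately. After decreasing $\delta$, we therefore have a finite family of cubes from one system, each satisfying $|S_\theta(Q)|\ge\delta r(Q)$ with probability at least $1-\epsilon$ over $\theta$ in a fixed class $\Theta_a$. We assume $\delta\le1$ and $\epsilon\le1/2$.

Let $C_1=C_1(d,\delta)$ be a constant, fixed in the proof of Claim 4. Scan these cubes by increasing side. *Discard* $Q$ if some connected network of length at most $C_1r(Q)$ contains the centers of previously kept subcubes of $Q$ whose total side is at least $r(Q)/C_1$. Otherwise *keep* $Q$.

Let $\mathcal S$ be the family of kept cubes. By Claim 1, with mass $r(Q)$ at the center of each kept $Q$, the whole family costs $O(r(\mathcal S))$. It remains to bound $r(\mathcal S)$.

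Apply Claim 3 to $\mathcal S$, with a constant $\gamma\le\delta/4$ to be chosen later. Let $M(Q)$ be the total side of the pieces of $Q$. Averaging (1) over $\theta$ gives
$$\delta r(Q)/2\le2M(Q)+\gamma r(Q),\qquad \delta M(Q)/2\le 2r(Q).$$
Hence, with $b=\delta/8$,
$$b\,r(Q)\le M(Q)\le r(Q)/b\qquad\text{for all }Q\in\mathcal S.\tag{2}$$

Fix $R\in\mathcal S\setminus\mathcal K$. Let $\mathcal T(R)$ consist of the cubes of $\mathcal S$ that lie in $R$ but in no piece of $R$. Let $\mu$ be the measure that spreads mass $r(p)$ uniformly over each piece $p$ of $R$.

The *children* of $Q\in\mathcal T(R)$ are its maximal proper subcubes in $\mathcal S$. They carry all of its mass, and $\mu$ agrees with $M$ on $Q$ and on its children. Set $\alpha=\beta/8$ and $\eta=\alpha b/64$. For $x$ in a child $Q'$ of $Q$, and $D>0$, define
$$W(x,D)=\{y\in Q\setminus Q':\ D/4\le\|y-x\|\le2D,\ |y_a-x_a|\le\alpha D\}.$$
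We say that $x$ is *crooked for $Q$* if $\mu(W(x,D))\ge\eta D$ for some $D$.

CLAIM 4. *For every $Q\in\mathcal T(R)$, the points crooked for $Q$ have mass at least $M(Q)/2$.*

**Proof:** Suppose not, and let $r=r(Q)$. Pick one non-crooked point $x$ in every child that has one, and let $s_x$ be the side of that child. These children have mass at least $M(Q)/2$. Two picked points $x,y$ at distance $D$ *conflict* if
$$\max(|x_a-y_a|,s_x,s_y)\le\alpha D/4 .$$
While there is a conflict, choose one with $D$ largest. Delete every remaining point $z$ with $|z_a-x_a|\le\alpha D/4$ and $s_z\le\alpha D/4$, together with its child. This deletes $x$ and $y$.

A deleted $z$ has $\|z-x\|\le D$, since otherwise it would conflict with $x$ at a larger distance. If $\|z-x\|\ge D/2$, its child lies in $W(x,D)$. Otherwise $D/2\le\|z-y\|\le3D/2$, and its child lies in $W(y,D)$. So the step deletes mass at most $2\eta D$.

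If a later step uses $x'$ and $D'\le D$, then $s_{x'}\le\alpha D/4$. Since $x'$ survived, $|x'_a-x_a|>\alpha D/4$. Thus the intervals $[x_a-\alpha D/8,\,x_a+\alpha D/8]$ of different steps are disjoint, and $\sum D\le8r/\alpha$. The total deleted mass is at most $16\eta r/\alpha=br/4\le M(Q)/4$.

By (2), the remaining children have total side between $b^2r/4$ and $r/b^2$. Visit their picked points in order of the $a$-th coordinate. Consecutive points do not conflict, so
$$\|x-y\|\le(4/\alpha)(|x_a-y_a|+s_x+s_y).$$
Hence the path has length $O(r)$, and so does the path through the centers of these children. The constant depends only on $d$ and $\delta$. If $C_1$ exceeds both this constant and $4/b^2$, then $Q$ would have been discarded, a contradiction. □

**Heavy directions.** Let $G_\theta=\sum_p\mathbf 1_{\pi_\theta(p)}$, summed over the pieces of $R$. The image of $\mu$ under $\pi_\theta$ has density at most $G_\theta$. For a parameter $H\ge1$, call $\theta$ *heavy for $x$* if $\mathcal MG_\theta(\pi_\theta x)\ge H$.

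CLAIM 5. *There is $N=N(d,\delta,H)$ such that if $x$ is crooked for at least $N$ cubes of $\mathcal T(R)$, then $\Pr[\theta\text{ is heavy for }x]=\Omega(1/H)$.*

**Proof:** Take one such cube $Q$, and a set $W=W(x,D)$ of mass at least $\eta D$. Let $g(\theta)$ be the integral of the density of $\mu|_W$ over the hyperplane through $x$ with normal $\theta$. Here the hyperplane is parametrized by the coordinates other than the $a$-th.

Let $J\subset\Theta_a$ be a $(d-1)$-dimensional cube of side $\ell$. Let $\psi_J(y)$ be the density at $0$ of $\pi_\theta(y-x)$, for $\theta$ uniform in $J$. By Fubini's theorem,
$$\mathbb E_{\theta\in J}\,g(\theta)=\int_W\psi_J(y)\,d\mu(y).$$
For $y\in W$, the largest coordinate of $y-x$ in absolute value is not the $a$-th. Condition on all other coordinates of $\theta$. Then $\pi_\theta(y-x)$ is uniform on an interval of length $\ell\|y-x\|$. This has two consequences.

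First, for $J=\Theta_a$ the interval contains $0$ with probability $\Omega(1)$, because $|y_a-x_a|\le\beta\|y-x\|/2$. So $\psi_J(y)=\Omega(1/D)$, and $\mathbb E\,g=\Omega(\eta)$.

Second, $\psi_J(y)\le4/(\ell D)$ for every $J$. Moreover, $\psi_J(y)\ne0$ implies that $|\pi_\theta(y-x)|\le2d\ell D$ for every $\theta\in J$. Therefore
$$\mathbb E_J\,g\le16d\cdot\mathcal MG_\theta(\pi_\theta x)\qquad\text{for every }\theta\in J.$$

Consider the maximal dyadic subcubes of $\Theta_a$ on which the average of $g$ exceeds $16dH$. They consist of heavy directions. If $\Theta_a$ itself is one of them, we are done. Otherwise the average on each is $O(H)$ by maximality, and $g\le16dH$ almost everywhere outside them. Hence
$$\Omega(\eta)\le O(H)\cdot\big(\Pr[\text{heavy}]+\Pr[g>0]\big).$$
So for some $\kappa=\Omega(1/H)$, either $\Pr[\text{heavy}]\ge\kappa$, or the hyperplane through $x$ meets a piece in $Q\setminus Q'$ with probability at least $\kappa$.

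Suppose the latter holds for each of $N=\lceil4H/\kappa\rceil$ cubes $Q$. Their sets $Q\setminus Q'$ are disjoint. With probability at least $\kappa/2$, at least $\kappa N/2$ of these $N$ events occur, and then $G_\theta(\pi_\theta x)\ge2H$. Since $G_\theta$ is a finite sum of indicators of non-degenerate intervals, $\mathcal MG_\theta\ge G_\theta/2$. So such $\theta$ are heavy. □

CLAIM 6. *We have $\ \mathbb E_\theta\,\mu\{x:\theta\text{ is heavy for }x\}=O\big(H^{-3}+(\epsilon+\gamma)^{3/4}\big)\cdot M(R)$.*

**Proof:** Write $M=M(R)$ and fix $\theta$. Let $E_p$ be the part of $S_\theta(p)$ that lies in the shadow of no other piece. Call $p$ *good* if $|E_p|\ge\delta r(p)/2$. Let $t_\theta$ be the total side of the other pieces. Since $\sum_p|S_\theta(p)\setminus E_p|\le2e_\theta(R)$, we have
$$\mathbb E\,t_\theta\le\epsilon M+4\gamma r(R)/\delta=O(\epsilon+\gamma)M.$$

Split $G_\theta=G'+G''$, where $G'$ comes from the good pieces. Then $\|G''\|_1\le2t_\theta$. We bound $G'$ by the usual duality argument for sparse families (see [15]). The sets $E_p$ are disjoint, so for every $\phi\ge0$,
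$$\int G'\phi\le\frac4\delta\sum_{p\text{ good}}\int_{E_p}\mathcal M\phi=O(M^{1/4})\,\|\phi\|_{4/3}.$$
Thus $\|G'\|_4=O(M^{1/4})$. By Fact 1(c), the set $I=\{\mathcal MG_\theta\ge H\}$ has measure $O(M/H^4+t_\theta)$. The mass in question is at most
$$\int_I G_\theta\le2t_\theta+\|G'\|_4\,|I|^{3/4}.$$
Averaging over $\theta$, with Jensen's inequality, completes the proof. □

Let $U$ be the set of points that are crooked for at least $N$ cubes of $\mathcal T(R)$. By Claims 5 and 6,
$$\mu(U)=O\big(H^{-2}+H(\epsilon+\gamma)^{3/4}\big)M(R).$$
We choose $H$ large, and then $\epsilon$ and $\gamma$ small, so that $\mu(U)\le M(R)/8$.

CLAIM 7. *We have $\ \sum_{Q\in\mathcal T(R)}M(Q)\le8N\cdot M(R)$.*

**Proof:** We use induction on the side of $R$. Let $R_1,R_2,\dots$ be the maximal cubes of $\mathcal T(R)$ that have more than a quarter of their mass in $U$. They are proper subcubes of $R$, and $\sum_jM(R_j)\le M(R)/2$. By induction, the families $\mathcal T(R_j)$ contribute at most $4N\cdot M(R)$.

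For every other $Q\in\mathcal T(R)$, Claim 4 gives crooked points of mass at least $M(Q)/4$ outside $U$. A point outside $U$ is crooked for fewer than $N$ cubes. So these cubes also contribute at most $4N\cdot M(R)$. □

Finally, let $R$ range over the cubes of $\mathcal S\setminus\mathcal K$ whose parent in $\mathcal S$ belongs to $\mathcal K$ or does not exist. The families $\mathcal T(R)$ cover $\mathcal S\setminus\mathcal K$, and no two such $R$ share a piece. By (2) and Claims 7 and 3, $r(\mathcal S)=O(r(\mathcal K))=O(\mathrm{size}(X))$. We have proved:

THEOREM 1. *For all $d$, $A\ge1$ and $\delta>0$ there is $\epsilon>0$ such that, for every marking $X$, the $(A,\delta,\epsilon)$-dark cells cost $O(\mathrm{size}(X))$. The constants depend only on $d,A,\delta$.*

From now on, "$(A,\delta)$-dark" refers to this value of $\epsilon$.

## 4. ACTIVE CELLS

In this section we define a family $\mathcal B$ of cells that supports a feasible solution and costs $O(\mathrm{OPT})$. The definitions tolerate approximate values of the quantities involved. Section 6 shows how to obtain such values.

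**Random partitions.** Suppose that every cell $Q$ is given a frame $u$. Its *box* is
$$\{x:\ -\rho_a^-\,r(Q)\le\pi_{u^a}(x-c(Q))\le\rho_a^+\,r(Q)\ \text{ for }a=1\dots d\},$$
where all the *offsets* $\rho_a^\pm$ are independent and uniform in $[1,2]$. The box contains $Q$ and lies in $5Q$. Fix an order on each level. Let $V(Q)$ be the box of $Q$ minus the boxes of the earlier cells of its level. On each level, the sets $V(Q)$ partition $P$.

A *link* is a pair consisting of a cell $Q$ and a cell $Q^+$ one level higher, with $5Q\cap5Q^+\ne\emptyset$. Its *patch* is $W=V(Q)\cap V(Q^+)$. The patch is determined by the boxes of the *involved* cells: the cells $Q'$ of these two levels with $5Q'\cap5Q\ne\emptyset$. There are at most $n_0=O(1)$ of them. The hyperplanes that bound their boxes are the *walls* of the link. The boundary of $W$ lies in the union of the walls, and in $5Q\cap5Q^+$.

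A link shares involved cells with at most $D_0=O(1)$ other links. Let $\delta_0=1/(4D_0)$. We declare some links *active*, subject to the following rule:

- a link with $\Pr[w(W)\ne0]\ge\delta_0$ is active;
- a link with $\Pr[w(W)\ne0]<\delta_0/2$ is not.

A cell is active if it belongs to an active link. The active cells and links form the *active graph*.

CLAIM 8. *The points $p\in P$ can be assigned to distinct active bottom cells $Q_p$, with $p\in5Q_p$, so that the labels assigned to each component of the active graph sum to zero.*

**Proof:** By Fact 1(b), there are offsets for which $w(W)=0$ on every inactive link. Fix them, and let $Q_p$ be the bottom cell with $p\in V(Q_p)$. The cube $5Q_p$ contains no other grid point. So $w(V(Q_p))\ne0$, and $Q_p$ is active.

For a component, let $w_i$ be the sum of $w(V(Q))$ over its cells on level $i$. Both $w_i$ and $w_{i+1}$ equal the sum of $w(W)$ over its links between these two levels. The top level has a single cell and all labels sum to zero, so $w_i=0$ there. Hence $w_i=0$ on the bottom level. □

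If all cells are given the same frame $u$, we speak of *$u$-active* cells. When $w(W)\ne0$, some tree of $\Gamma$ has vertices both inside and outside $W$, and so meets its boundary. The position of each wall is uniform on an interval of length $\Omega(r(Q))$. Hence there is a constant $c_0>0$ such that
$$\sum_a|\pi_{u^a}(\Gamma\cap5Q)|\ge c_0\,r(Q)\qquad\text{for every $u$-active }Q.\tag{3}$$

**Choosing the frames.** Let $F_u(Q)$ be the union of the cubes $5Q'$ over all $u$-active cells $Q'\subset21Q$ with $r(Q')\le r(Q)$. The *shade* of $u$ at $Q$ is
$$\sum_a|\pi_{u^a}(F_u(Q))|\,/\,r(Q).$$
A small shade means that hyperplanes of the frame usually avoid the small cells that this same frame finds active.

Let $\tau=\delta_0/(16n_0)$, and let $m$ be $L^3$ times a large constant. We sample $m$ independent random frames. For each cell $Q$, we estimate their shades within $\pm\tau/4$, and let $u(Q)$ be the first frame with the smallest estimate. We define $\mathcal B$ to be the family of active cells when every $Q$ is given the frame $u(Q)$.

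Call $Q$ *clear* if the shade of $u(Q)$ at $Q$ is at most $\tau$. We bound separately the cost of the cells that are not clear, and the cost of the active links that involve only clear cells. Both bounds use the following covering.

CLAIM 9. *For any families $\mathcal L,\mathcal F$ of cells there is $\mathcal F'\subset\mathcal F$ such that:*

- *the cubes $7Q'$, $Q'\in\mathcal F'$, are disjoint;*
- *for $Q'\in\mathcal F'$, every $p\in\mathcal L$ that meets $5Q'$ lies in $7Q'$;*
- *the cubes $11p$ ($p\in\mathcal L$) and $21Q'$ ($Q'\in\mathcal F'$) cover all the cubes $5Q'$ ($Q'\in\mathcal F$).*

**Proof:** If $5Q'$ meets some $p\in\mathcal L$ with $r(p)\ge r(Q')$, then $5Q'\subset11p$, and we drop $Q'$. From the remaining cells, choose greedily by decreasing side a maximal family whose cubes $7Q'$ are disjoint. □

CLAIM 10. *W.h.p., the cells that are not clear cost $O(\mathrm{OPT})$.*

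**Proof:** Let $\tau'$ be a small constant, and let $\epsilon$ be given by Theorem 1 for $(37,\tau')$. Apply Claim 3 to the family of all cells and the marking of $\Gamma$, with $\gamma=\epsilon\tau'/(2\cdot27^d)$. Let $X'$ be the opaque marking of the cubes $11p$, $p\in\mathcal K$. Its size is $O(\mathrm{OPT})$. By Theorem 1, it suffices to show that w.h.p. every cell $Q$ that is not $(37,\tau')$-dark for $X'$ is clear.

Let $r=r(Q)$. Let $Q^\circ$ range over the cells of side $r$ in $27Q$, and let $\mathcal L$ be the family of all their pieces. Call a direction $\theta$ *good* if
$$\Big|\pi_\theta\Big(\bigcup_{p\in\mathcal L}11p\Big)\Big|\le\tau'r\qquad\text{and}\qquad\sum_{Q^\circ}e_\theta(Q^\circ)\le\tau'r .$$
These cubes $11p$ lie in $37Q$, so in each class the first condition holds with probability more than $\epsilon$. By Markov's inequality, the second fails with probability at most $\epsilon/2$. Thus a random frame consists of good directions with probability at least $(\epsilon/2)^d$. There are $2^{O(L)}$ cells, so w.h.p. every such $Q$ has a sampled frame $u$ of this kind.

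Apply Claim 9 to $\mathcal L$ and to the family $\mathcal F$ of cells that define $F_u(Q)$. On any hyperplane, each $Q'\in\mathcal F'$ for which $5Q'$ contains a marked point of $\Gamma$ accounts for its own piece, or for its own marked point outside the pieces. So (1), summed over $Q^\circ$, gives
$$\sum_{Q'\in\mathcal F'}|\pi_\theta(\Gamma\cap5Q')|=O(\tau'r)\qquad\text{for every good }\theta .$$
Together with (3), this yields $r(\mathcal F')=O(\tau'r)$. By the covering in Claim 9 and the first condition above, the shade of $u$ at $Q$ is $O(\tau')$. We choose $\tau'$ so that this is at most $\tau/2$. Then the shade of $u(Q)$ is at most $\tau$. □

CLAIM 11. *The cells of those active links all of whose involved cells are clear cost $O(\mathrm{OPT})$.*

**Proof:** We first construct masses for Claim 1. Let $\mathcal J$ initially consist of the bottom cells that meet $\Gamma$. Their total side is $O(\mathrm{OPT})$, since edges have length at least 1. Going up the levels, add a cell $Q$ whenever the maximal members of $\mathcal J$ inside it have total side at least $2r(Q)$. The added cells have total side at most $r(\mathcal J)/2$, so $r(\mathcal J)=O(\mathrm{OPT})$. Put mass $r(p)$ at the center of each $p\in\mathcal J$.

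Consider a link $(Q,Q^+)$ as in the claim, with patch $W$, and let $r=r(Q)$. Let $\mathcal L$ consist of the maximal cells among the members of $\mathcal J$ that lie in $27Q$ and have side at most $r$. These cells cover $\Gamma\cap25Q$, and $r(\mathcal L)=O(r)$.

Let $\mathcal F$ consist of the cells in $21Q$, of side at most $r$, that are $u$-active for some sampled $u$. Take $\mathcal F'$ from Claim 9. By (3), for $Q'\in\mathcal F'$ the members of $\mathcal L$ in $7Q'$ have total side $\Omega(r(Q'))$. Hence $r(\mathcal F')=O(r)$.

Let $U$ be the union of the cubes $11p$ ($p\in\mathcal L$) and $21Q'$ ($Q'\in\mathcal F'$). The *size* of a component of $U$ is the total side of its cubes; the sizes sum to $O(r)$. A component is *small* if its size is at most $\rho r$, for a constant $\rho\le1/2$ chosen below. Otherwise it is *large*.

Let $F$ be a small component that meets $5Q$, so that $F\subset6Q$. It has two properties.

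(i) *A tree of $\Gamma$ that meets $F$ lies in $F$.* This holds because $\Gamma\cap25Q\subset U$.

(ii) *For every sampled frame $u$, the set $P\cap F$ splits into groups of label sum zero. Each group lies in a connected subset of $F$ that is contained in $F_u(Q'')$ for every involved cell $Q''$.*

To see (ii), let $Q'$ be a $u$-active cell of side at most $r$ such that $5Q'$ meets $F$. Then $Q'\in\mathcal F$, so $5Q'\subset F$ and $r(Q')\le r/10$. Consequently the neighbors of $Q'$ in the $u$-active graph satisfy the same assumptions. Start from the cell assigned by Claim 8 to any point of $P\cap F$. It follows that $5Q'\subset F$ for all cells $Q'$ of its component in the graph. The union of these cubes is connected, and it contains the points assigned to that component. Since $6Q\subset21Q''$, this proves (ii).

Now draw the offsets, and consider two bad events. The first is that a wall of some involved cell $Q''$ meets $F_{u(Q'')}(Q'')$. These cells are clear, so its probability is at most $2n_0\tau=\delta_0/8$. The second is that two walls meet the same small component. The walls are independent, so its probability is
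$$O\Big(\sum_{F\text{ small}}(\mathrm{size}(F)/r)^2\Big)=O(\rho).$$
We choose $\rho$ to make this at most $\delta_0/8$. Then, with probability at least $\delta_0/4$, neither event occurs and $w(W)\ne0$.

In that case, each small $F$ meeting $5Q$ is met by at most one wall. Apply (ii) with the frame of that wall, or with any sampled frame if there is no such wall. No wall separates a group, so $w(W\cap F)=0$.

By (i), we may therefore remove all trees that meet these components without changing $w(W)\ne0$. Some remaining tree meets the boundary of $W$. It does so on a wall, at a point of $5Q$, and hence within a member of $\mathcal L$ that belongs to a large component.

A wall meets a given $p\in\mathcal L$ with probability $O(r(p)/r)$. So the members of $\mathcal L$ in large components have total side $\Omega(r)$. There are $O(1)$ large components, each of size $O(r)$ and at distance $O(r)$ from $Q$. Thus one connected network of length $O(r)$ contains the centers of all their cubes, and Claim 1 applies. □

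Every cell of $\mathcal B$ is covered by Claim 11, or has gap $O(1)$ from a cell that is not clear. We obtain:

THEOREM 2. *There is an integer $A=A(d)\geq 1$ such that w.h.p. some network of length $O(\mathrm{OPT})$ $A$-serves $\mathcal B$.*

## 5. COST ESTIMATION

In this section we express OPT, up to a constant factor, as a sum of local terms over $\mathcal B$. Let $A$ be as in Theorem 2, and let $K=100A$. Two cells are *near* if their gap is at most $K$. In particular, the two cells of a link are near, and every cell is near itself.

**Chords.** A *chord* $\sigma$ is a pair of cells $Q,Q'\in\mathcal B$ with gap in $(K,25K]$. These cells are its *ends*. Its size $r(\sigma)$ is the smaller of their sides, and its *midpoint* is the midpoint of their centers.

A hyperplane *cuts* $\sigma$ if it strictly separates $2AQ$ from $2AQ'$. It is a *first cut* of $\sigma$ if, in addition, it cuts no chord of smaller size whose midpoint is within $200dK\,r(\sigma)$ of that of $\sigma$. Let $\varphi(\sigma)$ be the measure of the first cuts of $\sigma$.

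**Isolated cells.** A *climb* is a sequence $Q_0,\dots,Q_t$ in $\mathcal B$, with $t\ge0$, in which each cell is near the previous one and one level above it. Let $h=\lceil\log_2L\rceil$. A cell is *essential* if it starts a climb with $t\le h$ whose last cell is near an end.

Let $\Phi(Q)$ be the union of the cubes $100K\cdot E$ that meet $50K\cdot Q$, over all ends $E$ with $r(E)\le r(Q)$. We sample $m$ new directions in each class, independently of $\mathcal B$. For each of them we estimate $|\pi_\theta(\Phi(Q))|$ within $\pm r(Q)/4$. The cell $Q$ is *exposed* if every class has a direction whose estimate is at most $r(Q)/2$.

The estimator is $Y=\sum_{Q\in\mathcal B}Y(Q)$, where
$$Y(Q)=r(Q)\Big(\frac1L+\mathbf 1[Q\text{ is bottom}]+\mathbf 1[Q\text{ is essential and exposed}]\Big)+\sum_{\sigma\ni Q}\varphi(\sigma).$$
We set $Y(Q)=0$ outside $\mathcal B$. Note that $Y(Q)=O(r(Q))$.

CLAIM 12. *If $Z$ $A$-serves $\mathcal B$, then $Y=O(\mathrm{len}\,Z)$.*

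**Proof:** Each level of $\mathcal B$ has total side $O(\mathrm{len}\,Z)$. This bounds the first two terms.

For the chords, take the network $Z'$ of Claim 2 for gap $25K$. A hyperplane that cuts $\sigma$ separates the anchors of its ends. So it meets $Z'$ within $100dK\,r(\sigma)$ of the midpoint; charge the cut to such a point. By the definition of a first cut, all first cuts charged to one point of one hyperplane belong to chords of the same size. There are $O(1)$ such chords. Therefore
$$\sum_\sigma\varphi(\sigma)=O\Big(\int\#(Z'\cap\lambda)\,d\lambda\Big)=O(\mathrm{len}\,Z).$$

For the third term, attach to each component of $Z$ an axis-parallel segment $100AK$ times as long as the component. Call the result $Z^+$. Let $Q$ be essential and exposed, with $r=r(Q)$, and let $u$ be a frame of directions that witness the exposure.

The component of $Z^+$ through the anchor of $Q$ has diameter at least $100Kr$. So it meets the surface $\|z-c(Q)\|_u=s$ for every $s\in[10Kr,20Kr]$. The values $s$ for which this surface meets $\Phi(Q)$ have measure at most $\sum_a|\pi_{u^a}(\Phi(Q))|\le dr$. We may assume $A\ge d$, so this is at most $Kr$. Hence $Z^+$ has length at least $r$ in the set
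$$\Sigma(Q)=\{z:\ 9Kr\le\|z-c(Q)\|\le23Kr\}\setminus\Phi(Q).$$

It remains to show that these sets have bounded overlap. On one level this is clear. Suppose $z\in\Sigma(Q)\cap\Sigma(Q^*)$, where $r^*=r(Q^*)\ge32r$. Let $Q=Q_0,\dots,Q_t$ be a climb whose last cell is near an end $E$. For every $j$,
$$\|z-c(Q_j)\|\le23Kr+Kr(Q_j).$$

- If $r(Q_t)<r^*$, then $r(E)\le r^*$ and $\|z-c(E)\|\le24Kr(Q_t)+Kr(E)\le49Kr(E)$. So $z\in\Phi(Q^*)$.
- Otherwise some $Q_j$ has side $r^*$, and $\|z-c(Q_j)\|\le2Kr^*$. The gap between $Q_j$ and $Q^*$ lies in $[7K,25K]$. So $Q^*$ is itself an end, and again $z\in\Phi(Q^*)$.

Both cases contradict $z\in\Sigma(Q^*)$. Thus a point belongs to sets $\Sigma(Q)$ from at most five levels. □

CLAIM 13. *W.h.p., $\mathrm{OPT}=O(Y)$.*

**Proof:** We first show that the ends cost $O(Y)$. For every first cut of every chord, mark the point where it meets the segment between the centers of the ends. This marking has size at most $Y$.

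Consider a chord $\sigma$, and let $a$ be the coordinate in which its centers differ most. For every $\theta\in\Theta_a$, the hyperplanes with normal $\theta$ that cut $\sigma$ have measure at least $(0.9K-4A)\,r(\sigma)\ge2r(\sigma)$. If such a cut is not first, pass to a smaller chord that witnesses this, and repeat. We reach a first cut of a chord whose midpoint is within $400dK\,r(\sigma)$ of that of $\sigma$. So all ends are $(1000dK,1)$-dark. By Theorem 1, they are served by a network $Z_0$ of length $O(\sum_\sigma\varphi(\sigma))=O(Y)$.

Next, we show that the cells of $\mathcal B$ that are not exposed cost $O(Y)$. For each component of $Z_0$, of length $\ell$, take a cube of side $O(\ell)$ that contains $100K\cdot E$ for every end $E$ that it serves. Let $X''$ be the opaque marking of these cubes. Its size is $O(Y)$, and it is independent of the new directions.

If an end contributing to $\Phi(Q)$ is served by a component of length at least $r(Q)$, then $Z_0$ serves $Q$. Otherwise $\Phi(Q)$ is covered by opaque cubes that lie in $A''Q$, for a constant $A''$. If such a $Q$ is not $(A'',1/4)$-dark for $X''$, then $|\pi_\theta(\Phi(Q))|<r(Q)/4$ for a constant fraction of every class. W.h.p. all these cells are exposed. The dark cells cost $O(Y)$ by Theorem 1.

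The essential exposed cells have total side at most $Y$. So all essential cells together cost $O(Y)$.

Now use the assignment of Claim 8. For every two points $p,p'$ assigned to one component of the active graph, take a path from $Q_p$ to $Q_{p'}$ in $\mathcal B$ in which consecutive cells are near, with as few cells as possible. Let $\mathcal P$ be the family of all cells on these paths.

Suppose an interior cell of a path has no higher neighbor on the path. Its two neighbors have gap at most $3K$, and by minimality they are not near. So they form a chord, and the cell is near an end. Consequently, every interior cell starts a climb whose last cell is near an end.

If an interior cell is not essential, its climb begins with cells $Q_0,\dots,Q_h$, none of which is an end. Two such climbs with the same $Q_h$ are near on every level. This follows by downward induction: if they are near on one level, their gap on the next lower level is at most $4K$, and they do not form a chord. So each $Q_h$ arises from $O(1)$ cells $Q_0$. The interior cells that are not essential therefore have total side $O(2^{-h}r(\mathcal B))=O(Y)$.

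The endpoints of the paths are bottom cells, which are counted in $Y$. Hence $\mathcal P$ costs $O(Y)$. Apply Claim 2 to $\mathcal P$, and join each $p\in P$ to the anchor of $Q_p$. These last segments have total length $O(\#P)=O(Y)$.

In the resulting network, the points assigned to one component of the active graph are connected. So the labels in each component of the network sum to zero. Replace each component by a minimum spanning tree of its points of $P$, which is at most twice as long. This gives a feasible forest of length $O(Y)$. □

THEOREM 3. *With probability at least $0.998$, $Y=\Theta(\mathrm{OPT})$.*

This follows from Theorem 2 and Claims 12 and 13. Because of the term $r(Q)/L$, it remains true if each $\varphi(\sigma)$ is replaced by a non-negative estimate with error at most $r(\sigma)/L$. From now on $Y(Q)$ is defined with such estimates.

## 6. STREAM IMPLEMENTATION

In this section we estimate $Y$ from a linear sketch of $w$.

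### 6.1 Tools

**Sparse recovery.** We use two standard linear sketches.

FACT 2. *Let $\mathbb F$ be a finite field whose size is at least a sufficiently large polynomial in $n$, and let $v\in\mathbb F^n$.*

(a) *If $v$ has at most $s$ non-zero entries, it can be recovered from $2s$ linear measurements.*

(b) *The number of non-zero entries of $v$ can be estimated within a constant factor, with probability $1-1/n$, from $\log^{O(1)}n$ random linear measurements.*

*Storage, including random bits, and the update and decoding times are polynomial in $s$ and $\log|\mathbb F|$.*

Part (a) is syndrome decoding of Reed–Solomon codes [16]. Part (b) is the subsampling method of [10, 14], with pairwise independent samples. A sample is tested for zero by evaluating it, as a polynomial, at a random point.

We take $\mathbb F$ to be an extension of $\mathbb F_q$ of size $(\Delta qk)^{\Theta(1)}$. We replace each label $(w_1,\dots,w_k)$ by $\sum_jw_j\xi^j$, for one random $\xi\in\mathbb F$. The algorithm asks only whether certain sums of labels are zero, and there are $\Delta^{O(1)}$ such sums. W.h.p. the replacement changes none of the answers.

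**Local data.** Color the cells with $O(1)$ colors so that the cells involved in any one link get distinct colors. The parity of the level and the coordinates modulo a constant suffice. We perform $m$ independent *trials*, in each of which every color receives its own random offsets.

Let $z(Q)$ be the list of the values $w(W)$ over all links containing $Q$, all trials, and all assignments of sampled frames to the involved cells. This list has $L^{O(1)}$ entries, each a linear function of the labels in $5Q$.

For a given assignment of frames, we declare a link active if $w(W)\ne0$ in at least a $3\delta_0/4$ fraction of the trials. By Hoeffding's inequality, w.h.p. the rule of Section 4 holds for all links and all assignments at once. Every active or $u$-active cell has $z(Q)\ne0$.

An entry of $z(Q)$ is non-zero only if one of $O(1)$ walls meets $\Gamma\cap5Q$. This has probability $O(\mathrm{len}(\Gamma\cap5Q)/r(Q))$. Hence, for any sampled frames,
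$$\mathbb E\sum_Qr(Q)\,\mathbf 1[z(Q)\ne0]\le L^{O(1)}\cdot\mathrm{OPT}.\tag{4}$$

**Probes.** A *probe* of $Q$ is a hyperplane $\pi_\theta(x-c(Q))=s\,r(Q)$, where $s$ is uniform in $[-C,C]$ for a large constant $C$. All cells use the same pairs $(\theta,s)$. There are two kinds:

- The *early* probes use the directions of the sampled frames, each with $m$ independent values of $s$. They estimate the shades.
- The *late* probes use the new directions of Section 5, each with $m$ independent values of $s$. They estimate $|\pi_\theta(\Phi(Q))|$. Taking one probe per direction, they also estimate $\varphi(\sigma)$ for the chords $\sigma\ni Q$.

In each case we count the probes that fall in the set of hyperplanes being measured. That set is determined before the randomness used to measure it is drawn. We need additive accuracy $\Omega(r(Q)/L)$, and $m$ is a large multiple of $L^3$. So by Hoeffding's inequality, w.h.p. all estimates for all cells are as accurate as required.

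Every geometric decision compares the position of a wall or probe with $\pi_\theta(y)$. Here $y$ is a grid point or a vertex of a dilated cell, so there are $\Delta^{O(1)}$ possible comparisons. W.h.p. none is within $\Delta^{-O(1)}$ of a tie. Thus $O(L)$ bits suffice for each random real.

**Dependence.** The next lemma shows that a typical term of $Y$ depends on few non-zero values.

LEMMA 1. *There are families $\mathcal D(Q)\ni Q$ of cells, independent of the input, such that $Y(Q)$ is determined by the lists $z(Q')$, $Q'\in\mathcal D(Q)$. If $n(Q)$ is the number of non-zero entries in these lists, then*
$$\mathbb E\sum_Qr(Q)\,n(Q)\le L^{O(1)}\cdot\mathrm{OPT}.$$
*Given $Q'$, the cells $Q$ with $Q'\in\mathcal D(Q)$ can be listed in time $L^{O(1)}$.*

**Proof:** Let $C'$ be a large constant. For a given set of probes, say that $Q$ *sees* $Q'$ if:

- $r(Q')\le C'L\,r(Q)$;
- their centers are within $C'\max(r(Q),r(Q'))$ of each other; and
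- either $r(Q')\ge r(Q)/C'$, or $C'Q'$ meets one of the given probes of $Q$.

The term $Y(Q)$ is determined by which of the cells that $Q$ sees with its late probes belong to $\mathcal B$. Indeed, the climbs in question rise at most $h$ levels. A much smaller chord matters only if a probe cuts it, or meets $100K\cdot E$ for one of its ends $E$.

Whether $Q'\in\mathcal B$ is determined by $z(Q')$ and by the frames of cells that $Q'$ sees with no probes. The frame $u(Q'')$ is determined by the lists of the cells that $Q''$ sees with its early probes. Let $\mathcal D(Q)$ consist of the cells reached from $Q$ by these three steps. Every cell sees itself, so $\mathcal D(Q)$ contains all the cells needed.

Fix $Q'$. Only $L^{O(1)}$ cells $Q$ satisfy the first two conditions, which gives the time bound. If $r(Q)>C'r(Q')$, a given probe of $Q$ meets $C'Q'$ with probability $O(r(Q')/r(Q))$. So in each of the three steps,
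$$\mathbb E\sum_{Q\text{ sees }Q'}r(Q)\le L^{O(1)}\,r(Q').$$
Given the sampled frames, the trials, the early probes and the late probes are independent. Applying this inequality three times, and then (4), proves the lemma. □

### 6.2 Algorithm

Let $r_i$ be the side of the cells on level $i$. Let $v_i$ be the vector that contains, for every $Q$ on level $i$, its own copy of the lists $z(Q')$, $Q'\in\mathcal D(Q)$. This vector is linear in $w$ and has dimension $\Delta^{O(1)}$. An update changes $z(Q')$ for $O(L)$ cells $Q'$. By Lemma 1, it changes $L^{O(1)}$ entries of $v_i$, and they can be listed in time $L^{O(1)}$.

Let $n_i$ be the number of non-zero entries of $v_i$. By Lemma 1 and Markov's inequality, there is $\Lambda=L^{O(1)}$ such that, with probability $0.99$,
$$\sum_ir_in_i\le\Lambda\cdot\mathrm{OPT}.$$
Let $T$ be $\Lambda^2$ times a large constant. For each level $i$, the algorithm maintains:

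- the sketch of Fact 2(b) for $v_i$;
- for each rate $2^{-j}$, $0\le j\le O(L)$, a pairwise independent sample of the cells of level $i$ at this rate, stored as a hash function. With it we keep the sketch of Fact 2(a), for $s=O(LT)$, of the part of $v_i$ that belongs to the sampled cells.

To answer a query, we use the estimate of $n_i$ to select a rate $p_i$ with $p_i\ge\min(1,T/n_i)$ and $p_in_i=O(T)$. By Markov's inequality, with probability $0.99$ all the selected parts have at most $s$ non-zero entries, and we recover them.

We then compute $Y(Q)$ for each sampled $Q$ with $z(Q)\ne0$. The other sampled terms are zero. This takes time polynomial in the size of the recovered data, because every active cell that has to be examined appears in it. The output is
$$\hat Y=\sum_i\frac1{p_i}\sum_{\text{sampled }Q\text{ on level }i}Y(Q).$$

Condition on everything except the samples of cells, and view $\hat Y$ as defined by this formula. Its expectation is $Y$. Level $i$ has at most $n_i$ non-zero terms, each $O(r_i)$, and a level with $p_i=1$ has no variance. Therefore
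$$\mathrm{Var}\,\hat Y=O\Big(\sum_i r_i^2n_i^2/T\Big)=O(\Lambda^2/T)\cdot\mathrm{OPT}^2 .$$
By Theorem 3 and Chebyshev's inequality, $|\hat Y-Y|\le Y/2$ with probability $0.99$. If $P$ is empty, the output is zero. All failure probabilities together are below $1/3$. Scaling $\hat Y$ by a constant gives our main result.

THEOREM 4. *For every fixed $d$ there are a constant $C_d$ and a randomized one-pass algorithm with the following guarantee. Consider any fixed stream of updates to labels in $\mathbb F_q^k$ on $\{1\dots\Delta\}^d$, with $q$ prime, whose final labels sum to zero. With probability at least $2/3$, the algorithm reports a value between $\mathrm{OPT}$ and $C_d\cdot\mathrm{OPT}$. Its space in bits, update time and query time are $\log^{O_d(1)}(\Delta qk)$.*

*In particular, the cost of a minimum weight perfect matching of an even set of points in $\{1\dots\Delta\}^d$, in any $l_p$ norm, can be approximated within a constant factor under insertions and deletions, using $\log^{O_d(1)}\Delta$ bits.*
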